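# Short Proofs of Wasserstein Bounds in Transductive Node Classification: A View from Margin Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recent generalization bounds for graph neural networks (GNNs), one global and one class-wise, control the transductive test error by Wasserstein distances between node embeddings. We prove the global bound at full strength by averaging a single pointwise inequality. The proof uses no surrogate loss and never examines the test errors, because it shows that the right-hand side of the bound is always at least one. The class-wise bound admits no proof as stated: we give a one-layer GNN class for which it fails on every split. We prove it, by a short argument and with a better constant, when the encoder and the Lipschitz budgets are fixed before the split. As an extension, we allow arbitrary classifiers on a fixed encoder at the cost of one explicit additive term.

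## 1 Introduction

Message passing makes node embeddings depend on one another, so generalization theory for independent samples does not directly cover node classification. Transductive learning avoids this difficulty by fixing the graph and randomizing only the division of its nodes into training and test sets.

The paper *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport*, which we call the *source paper*, states two main theorems in this model. Its Theorem 4.1 is a global bound that compares all training embeddings with all test embeddings. Its Theorem 4.2 makes the comparison within each class and averages it over splits. The same statements appear as Theorems 2 and 1, respectively, of Park et al. (2026). Both proofs in the source paper replace the errors by a ramp loss, compare the two average losses through a coupling and two Lipschitz estimates, and convert back to errors.

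We show that the global bound needs no comparison of losses. Its constant is a maximum over all labels that a test node could have, and every node has a label with nonpositive margin. Hence each training node with a large margin is far from *every* test node. This proves the theorem, and also shows that it never certifies a test error below one.

For the class-wise bound, we show that the claimed uniformity over encoders is false. We then give a short proof of the statement that the source paper's argument supports, in which the encoder and the Lipschitz constants are fixed in advance. Finally, we remove the restriction on the Lipschitz constants with an additional error term. No lemma of the source paper is assumed. Beyond elementary probability, our only external tool is the Azuma–Hoeffding inequality, which the global bound does not need.

## 2 Related Work

**Representation-based bounds** Chuang et al. (2021) introduced margin bounds based on expected within-class Wasserstein distances, for independent data and a fixed encoder. They also relate large margins to Wasserstein separation between classes. The underlying principle, that a Lipschitz classifier with a large margin forces points apart, is older (von Luxburg & Bousquet, 2004). We apply it to separate the training set from the test set. Averaging over a coupling, and splitting the gap into class-proportion and within-class parts, are ideas we retain from the source paper.

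**Concentration for random splits** The tail inequality used for the class-wise bounds is due to El-Yaniv & Pechyony (2009); see also Cortes et al. (2009). We include its martingale proof. Our extension also uses the Poincaré inequality for the Bernoulli–Laplace model (Diaconis & Shahshahani, 1987), which we derive from the same martingale, and the set-enlargement functional familiar from the Prokhorov metric (Strassen, 1965; Gibbs & Su, 2002).

## 3 Preliminaries

**Transductive learning** Fix a graph with $N=m+u$ nodes, where $m,u\ge1$. Node $i$ has features $\mathbf x_i$ and a label $y_i\in\mathcal Y=\{1,\dots,K\}$, where $K\ge2$. A uniform random permutation $\pi$ determines the training set $S=\{\pi(1),\dots,\pi(m)\}$ and its complement, the test set $T$. A *swap* exchanges one node of $S$ with one node of $T$. For a node set $A$, write

$$
\mu(A)=\frac{|A\cap S|}{m},\qquad \nu(A)=\frac{|A\cap T|}{u},\qquad \beta=\frac1m+\frac1u .
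$$

For fixed sets $A,A'$, a swap changes $\nu(A)-\mu(A')$ by at most $\beta$.

**Graph neural networks** An encoder $\phi\in\Phi$ assigns to node $i$ a Euclidean embedding $z_i=\phi(\mathbf x_i;\mathbf X,\mathbf A)$, which may depend on the whole feature matrix $\mathbf X$ and adjacency matrix $\mathbf A$. Our upper bounds assume nothing about its architecture. Our counterexample uses the one-layer linear encoder $\hat{\mathbf A}\mathbf X\mathbf W$, where $\hat{\mathbf A}$ is the symmetric degree normalization of $\mathbf A+\mathbf I$.

**Wasserstein distance** For nonempty node sets $P,Q$, the 1-Wasserstein distance between their empirical embedding distributions is

$$
\mathcal W_1(P,Q)=\min\ \mathbb E\|z_I-z_J\|.
$$

The minimum is over couplings $(I,J)$ with $I$ uniform on $P$ and $J$ uniform on $Q$.

## 4 Wasserstein Bounds from Margin Separation

**Setup** A classifier $f=[f_1,\dots,f_K]\in\mathcal F$ has margin $\rho_f(z,y)=f_y(z)-\max_{y'\ne y}f_{y'}(z)$. Put $\rho_i=\rho_f(z_i,y_i)$. For $\gamma>0$, the test error and the training margin loss are

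$$
R_u=\nu(\{i:\rho_i\le0\}),\qquad R_{m,\gamma}=\mu(\{i:\rho_i\le\gamma\}).
$$

In the maxima below, $0/0$ and an empty maximum are read as $0$. A positive number divided by $0$ is $+\infty$, and a bound with an infinite constant is read as $+\infty$.

### 4.1 The global bound

Our first result contains Theorem 4.1 of the source paper, with the same hypotheses and constant.

---

**Theorem 4.1** (Global Wasserstein bound). *For every $\gamma>0$, every split $\pi$, and every $f\circ\phi\in\mathcal F\circ\Phi$,*

$$
R_u\ \le\ 1\ \le\ R_{m,\gamma}+\frac{M(f,\phi)}{\gamma}\,\mathcal W_1(S,T), \tag{1}
$$

*where*

$$
M(f,\phi)=\max_{i\in S,\ j\in T,\ y\in\mathcal Y}\frac{|\rho_i-\rho_f(z_j,y)|}{\|z_i-z_j\|}.
$$

---

The proof is in Appendix A.1. Geometrically, a fraction $1-R_{m,\gamma}$ of the training mass lies at distance at least $\gamma/M(f,\phi)$ from the entire test set, and every transport plan must move it that far.

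The middle term of (1) shows that the bound is numerically vacuous for every model and dataset. This does not contradict the source paper's main experiments, which measure rank correlations and replace the maximum by a percentile.

### 4.2 The class-wise bound

Let $\mathcal I_c$ be the set of nodes with label $c$, and put $S_c=S\cap\mathcal I_c$ and $T_c=T\cap\mathcal I_c$. Define

$$
D_c=\nu(\mathcal I_c)-\mu(\mathcal I_c),\qquad V_c=\mu(\mathcal I_c)\,\mathcal W_1(S_c,T_c).
$$

The source paper leaves $V_c$ undefined when $S_c$ or $T_c$ is empty. We set it to zero, which gives the strongest upper bounds. Averaging over splits with the encoder held fixed, let

$$
B=\mathbb E\sum_c|D_c|,\qquad w_c(\phi)=\mathbb E V_c .
$$

Since $\sum_cD_c=0$, the positive parts satisfy $\mathbb E\sum_c(D_c)_+=B/2$. For $\delta\in(0,1)$, put

$$
\varepsilon_\delta=\sqrt{\frac{mu\beta^2}{2(N-\frac12)}\Big(1-\frac1{2\max\{m,u\}}\Big)^{-1}\ln\frac1\delta}.
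$$

Theorem 4.2 of the source paper asserts that, with probability at least $1-\delta$, all $f\circ\phi\in\mathcal F\circ\Phi$ satisfy

$$
R_u\le R_{m,\gamma}+B+\sum_c\frac{M_c(f,\phi)}{\gamma}\,w_c(\phi)+\varepsilon_\delta, \tag{2}
$$

where

$$
M_c(f,\phi)=\max_{i,j\in S_c\cup T}\frac{|\rho_f(z_i,c)-\rho_f(z_j,c)|}{\|z_i-z_j\|}.
$$

An encoder that memorizes the training labels violates this assertion.

---

**Proposition 4.2** (Failure of uniformity over encoders). *Let $K=2$, $m=u\ge2$ and $\gamma=1/2$. There are a connected graph, a class $\Phi$ of one-layer linear GNNs, and a linear classifier $f$ with the following property. For every split, some $\phi\in\Phi$ has $R_u=1$, while the right-hand side of (2) is at most*

$$
\frac{10}{\sqrt{N-1}}+\varepsilon_\delta .
$$

---

The proof is in Appendix A.2. The displayed quantity is below $0.89$ for $N=200$ and $\delta=0.05$, and tends to zero as $N$ grows.

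Two steps in the source paper's proof indicate how the statement should be repaired. Its Equation (14) takes a supremum over $f$ only, so the encoder is fixed. Its Equation (19) bounds a supremum over $f$ using $M_c(f,\phi)$, which requires a constant common to the whole class.

Let $\Lambda_c(f,\phi)$ be defined like $M_c(f,\phi)$, but with $i,j\in\mathcal I_c$. It is finite and does not depend on the split. Since $\mathcal I_c\subseteq S_c\cup T$, we always have $\Lambda_c\le M_c$.

---

**Theorem 4.3** (Class-wise Wasserstein bound). *Let $\gamma>0$. Every split and every $f\circ\phi$ satisfy*

$$
R_u-R_{m,\gamma}\le\sum_c\Big[(D_c)_++\frac{\Lambda_c(f,\phi)}{\gamma}V_c\Big]. \tag{3}
$$

*If $\phi$ and $L_1,\dots,L_K\ge0$ are fixed before the split, then with probability at least $1-\delta$, every $f$ with $\Lambda_c(f,\phi)\le L_c$ for all $c$ satisfies*

$$
R_u\le R_{m,\gamma}+\frac B2+\sum_c\frac{L_c}{\gamma}\,w_c(\phi)+\varepsilon_\delta. \tag{4}
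$$

---

The proof is in Appendix A.3. For a fixed model, the choice $L_c=\Lambda_c(f,\phi)$ gives (2) with its class-proportion term halved. The proof works directly with the errors, so it needs no ramp loss. It also establishes (3) before taking any supremum, so no supremum has to be decomposed by class. Inequality (3) remains valid for encoders trained on the split.

## 5 Analyzing Classifier-Dependent Constants

Theorem 4.3 requires the budgets $L_c$ in advance, whereas (2) lets each classifier use its own constants. The following extension recovers that feature. None of the preceding results depends on it.

**Theorem 5.1** (Class-wise bound for all classifiers). *Fix $\phi$ before the split. With probability at least $1-\delta$, every classifier $f$ and every $\gamma>0$ satisfy*

$$
R_u\le R_{m,\gamma}+\frac B2+\sum_c\frac{\Lambda_c(f,\phi)}{\gamma}\,w_c(\phi)+\sqrt{K\beta}+\varepsilon_\delta. \tag{5}
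$$

The proof is in Appendix A.4. For a fixed encoder, (2) therefore holds uniformly over classifiers once $B$ is replaced by $B/2+\sqrt{K\beta}$. For fixed $K$ and $\delta$, the new term has the same order as $\varepsilon_\delta$. We have not determined whether (2) holds for a fixed encoder and all classifiers without this replacement.

## 6 Conclusion

The global Wasserstein bound follows in full from the fact that every test node has a label with nonpositive margin. The same fact makes the bound at least one. The class-wise bound is false when stated uniformly over encoders, but has a short proof for a fixed encoder and prescribed Lipschitz budgets. A version with expected Wasserstein distances for trained encoders would need to control how the encoder depends on the split.

## References

- *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport.* Manuscript (the source paper).
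- C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, and S. Jegelka. Measuring generalization with optimal transport. *NeurIPS*, 2021. arXiv:2106.03314.
- C. Cortes, M. Mohri, D. Pechyony, and A. Rastogi. Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814, 2009.
- P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, 1987.
- R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 2009. arXiv:1401.3441.
- A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *International Statistical Review*, 2002.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- M. Park, S. Lee, K. Kim, J. Heo, S. Cho, S. Li, S. Park, and D. Kim. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
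- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
- U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.

## A Proofs

### A.1 Proof of the global bound

*Proof of Theorem 4.1.* We may assume $M=M(f,\phi)<\infty$. Given $j\in T$, choose $y$ minimizing $f_y(z_j)$, so that $\rho_f(z_j,y)\le0$. Then for every $i\in S$,

$$
\gamma\,\mathbb 1_{\rho_i>\gamma}\ \le\ |\rho_i-\rho_f(z_j,y)|\ \le\ M\|z_i-z_j\|.
$$

Averaging over an optimal coupling gives $\gamma(1-R_{m,\gamma})\le M\,\mathcal W_1(S,T)$. Since $R_u\le1$, this proves (1). $\square$

### A.2 Proof of the counterexample

*Proof of Proposition 4.2.* Take the star on $N$ nodes, with arbitrary labels and $\mathbf X=\mathbf I$. The eigenvalues of $\mathbf A+\mathbf I$ are $1$ and $1\pm\sqrt{N-1}$, so $\hat{\mathbf A}$ is invertible. The encoders $\hat{\mathbf A}\mathbf X\mathbf W$ with $\mathbf W\in\mathbb R^N$ therefore realize all scalar embeddings. Let $f(z)=[z,0]$. Its margins are $z$ and $-z$, so $M_c\le1$.

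Put $s_i=1$ if $y_i=1$ and $s_i=-1$ otherwise. Given the split, choose $z_i=s_i$ on $S$ and $z_i=0$ on $T$. Then $R_{m,1/2}=0$ and $R_u=1$.

Let primes denote a fresh split, and put $\eta=(N-1)^{-1/2}$. For a fixed set $A$, the variable $\nu'(A)-\mu'(A)=|A|/u-\beta|A\cap S'|$ has mean zero. By the hypergeometric variance formula, its variance is at most $\beta^2mu/(4(N-1))=\eta^2$. Hence

$$
\mathbb E|\nu'(A)-\mu'(A)|\le\eta,
$$

and in particular $B\le2\eta$.

Within class $c$, the nodes of $S_c$ share one embedding and those of $T_c$ share another, at distance one. Put $a=\nu'(\mathcal I_c)$ and $b=\mu'(\mathcal I_c)$. If $a,b>0$, then

$$
V_c'=b\,\Big|\frac{\nu'(S_c)}a-\frac{\mu'(S_c)}b\Big|\le|a-b|+|\nu'(S_c)-\mu'(S_c)|,
$$

and otherwise $V_c'=0$. Thus $w_c\le2\eta$ for both classes. The right-hand side of (2) is at most $2\eta+8\eta+\varepsilon_\delta$. $\square$

The failure does not depend on counting ties as errors. Choosing $z_i=-s_i$ on $T$ makes every test margin $-1$, and the same computation gives $18\eta+\varepsilon_\delta$.

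### A.3 Proof of the class-wise bound

*Proof of Theorem 4.3.* Fix $c$, and put $a=\nu(\mathcal I_c)$ and $b=\mu(\mathcal I_c)$. If $a=0$ or $b=0$, the contribution of class $c$ to $R_u-R_{m,\gamma}$ is at most $(a-b)_+$. Otherwise, let $(I,J)$ optimally couple $S_c$ and $T_c$. The contribution is

$$
a\Pr(\rho_J\le0)-b\Pr(\rho_I\le\gamma)
\ \le\ (a-b)_++b\Pr(\rho_I-\rho_J>\gamma)
\ \le\ (D_c)_++\frac{\Lambda_c}{\gamma}V_c,
$$

by Markov's inequality and $|\rho_I-\rho_J|\le\Lambda_c\|z_I-z_J\|$. Summing over $c$ gives (3).

Let $F$ be the supremum of $R_u-R_{m,\gamma}$ over the classifiers with $\Lambda_c\le L_c$ for all $c$. This family does not depend on the split, and we may assume it is nonempty. A swap thus changes $F$ by at most $\beta$. By (3), $\mathbb EF\le B/2+\sum_cL_cw_c/\gamma$. Lemma A.1 now gives (4). $\square$

**Lemma A.1** (El-Yaniv & Pechyony, 2009). *If a function $F$ of the split $(S,T)$ changes by at most $\beta$ under every swap, then $\Pr(F>\mathbb EF+\varepsilon_\delta)\le\delta$.*

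*Proof.* We use the following form of the Azuma–Hoeffding inequality (McDiarmid, 1989). If the $k$-th increment of a martingale lies, given the past, in an interval of deterministic length $\ell_k$, then the sum of the increments exceeds $\varepsilon>0$ with probability at most $\exp(-2\varepsilon^2/\sum_k\ell_k^2)$.

By symmetry assume $m\le u$. Reveal $\pi(1),\dots,\pi(m)$ in order, and consider the conditional expectations of $F$. At step $k$, let $h(x)=\mathbb E[F\mid\text{past},\pi(k)=x]$.

For distinct unrevealed nodes $x,x'$, exchanging their names is a bijection from the completions with $\pi(k)=x$ to those with $\pi(k)=x'$. It changes the split only when $x'\in T$, which has conditional probability $u/(N-k)$. Writing $\nabla_{x,x'}F$ for the change under that swap, we obtain

$$
h(x')-h(x)=\frac{u}{N-k}\,\mathbb E\big[\nabla_{x,x'}F\mid\text{past},\ \pi(k)=x,\ x'\in T\big]. \tag{6}
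$$

We can therefore take $\ell_k=\beta u/(N-k)$. Since $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$,

$$
\sum_{k=1}^m\ell_k^2\le\frac{\beta^2u^2m}{(u-\frac12)(N-\frac12)}=\frac{2\varepsilon_\delta^2}{\ln(1/\delta)}.\qquad\square
$$

### A.4 Proof of the extension to all classifiers

*Proof of Theorem 5.1.* Discard classes with no nodes. For $A\subseteq\mathcal I_c$ and $t>0$, let $A^t$ consist of the nodes $i\in\mathcal I_c$ with $\|z_i-z_j\|\le t$ for some $j\in A$. Define

$$
G_c(t)=\max_{A\subseteq\mathcal I_c}\big[\nu(A)-\mu(A^t)\big],\qquad
H_c=\sup_{t>0}\Big[G_c(t)-\frac{w_c}t\Big],\qquad H=\sum_cH_c.
$$

Given $f$, take $A=\{i\in\mathcal I_c:\rho_i\le0\}$. If $t\Lambda_c\le\gamma$, every node of $A^t$ has margin at most $\gamma$. Class $c$ then contributes at most $G_c(t)\le H_c+w_c/t$ to $R_u-R_{m,\gamma}$. Choosing $t=\gamma/\Lambda_c$, or letting $t\to\infty$ if $\Lambda_c=0$, gives

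$$
R_u-R_{m,\gamma}\le H+\sum_c\frac{\Lambda_c}{\gamma}w_c.
$$

The variable $H$ does not depend on $f$ or $\gamma$. It is a supremum of functions $\nu(\bigcup_cA_c)-\mu(\bigcup_cA_c^{t_c})-\sum_cw_c/t_c$, so a swap changes it by at most $\beta$. By Lemma A.1, it suffices to show $\mathbb EH\le B/2+\sqrt{K\beta}$.

Put $X_c(t)=G_c(t)-(D_c)_+$. This is nonincreasing in $t$, and the choices $A=\emptyset$ and $A=\mathcal I_c$ show that it is nonnegative. It vanishes if $S_c$ or $T_c$ is empty. Otherwise, with $a,b,I,J$ as in Appendix A.3,

$$
\nu(A)-\mu(A^t)=a\Pr(J\in A)-b\Pr(I\in A^t)\le(D_c)_++b\Pr(\|z_I-z_J\|>t).
$$

Maximizing over $A$ and integrating gives $\int_0^\infty X_c(t)\,dt\le V_c$.

A swap changes $X_c(t)$ by at most $\beta$, as the three possible cases show:

- If it involves no node of class $c$, nothing changes.
- If it involves two, $D_c$ is unchanged and $G_c(t)$ moves by at most $\beta$.
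- If it involves one, $G_c(t)$ and $(D_c)_+$ move in the same direction, each by at most $\beta$.

A uniform swap of a uniform split involves class $c$ with probability at most $2|\mathcal I_c|/N$. Lemma A.2 thus gives $\operatorname{Var}X_c(t)\le\beta|\mathcal I_c|/N$. By Lemma A.3 and Cauchy–Schwarz,

$$
\mathbb EH\le\sum_c\Big[\mathbb E(D_c)_++\sqrt{\beta|\mathcal I_c|/N}\Big]\le\frac B2+\sqrt{K\beta}.\qquad\square
$$

**Lemma A.2** (Diaconis & Shahshahani, 1987). *Let $F$ be a function of the split, and let $\nabla F$ be its change under a uniform swap of a uniform split. Then $\operatorname{Var}F\le\mathbb E(\nabla F)^2/(2\beta)$.*

*Proof.* In the martingale above, the conditional variance at step $k$ is $\frac12\mathbb E(h(x')-h(x))^2$, where $x,x'$ are independent uniform unrevealed nodes. They differ with probability $(N-k)/(N-k+1)$. Apply Jensen's inequality to (6), and average over the past and over distinct $x,x'$. By symmetry, the resulting split and swap are uniform. Summing over $k$ gives

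$$
\operatorname{Var}F\le\frac{\mathbb E(\nabla F)^2}2\sum_{k=1}^m\frac{u^2}{(N-k)(N-k+1)}=\frac{mu}{2N}\,\mathbb E(\nabla F)^2.
$$

Finally, $mu/N=1/\beta$. $\square$

**Lemma A.3.** *Let $X:(0,\infty)\to[0,\infty)$ be a random nonincreasing function. Suppose that $\int_0^\infty\mathbb EX(s)\,ds\le w<\infty$ and $\operatorname{Var}X(s)\le\sigma^2$ for all $s$, where $\sigma>0$. Then*

$$
\mathbb E\sup_{t>0}\Big[X(t)-\frac wt\Big]\le\sigma.
$$

*Proof.* Put $p=\mathbb EX$ and $Y=X-p$. If $\int_0^\infty p=0$, monotonicity gives $X\equiv0$ almost surely, and the claim holds. Otherwise, by continuity, choose $r>0$ with $\int_r^\infty p=r\sigma/2$. Then $w\ge\int_0^rp+r\sigma/2$. Since $tX(t)\le\int_0^tX$, we have

$$
tX(t)-w\le\int_0^{\min\{t,r\}}Y-\frac{r\sigma}2+\frac tr\int_r^\infty X.
$$

Insert $Y\le\frac{t}{2r\sigma}Y^2+\frac{r\sigma}{2t}$ and divide by $t$:

$$
X(t)-\frac wt\le\frac1{2r\sigma}\int_0^rY^2+\frac1r\int_r^\infty X.
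$$

The right-hand side does not depend on $t$, and its expectation is at most $\sigma/2+\sigma/2$. $\square$
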